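# Dimension-Free Error Control for Observable Operator Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observable operator models (OOMs) are learnt from matrices of substring counts. The constructive error controlling (CEC) algorithm minimizes a factor by which errors in these matrices can be amplified. This factor is never smaller than the model dimension $m$, and the same holds for the inverse singular values in later analyses of spectral learning. Altering a fraction of order $1/m$ of the data can therefore make these guarantees void.

We prove an error bound that contains no dimension, alphabet size or singular value. If the counts have $\ell_1$ error $\varepsilon$, the minimizer of our bound recovers the distribution of length-$n$ strings within $5n\kappa^2\varepsilon$. No estimator can improve this by more than a constant factor in the worst case. The constant $\kappa$ is at most the inverse singular value used before, and it stays bounded for hidden Markov models with stably invertible emissions, whatever their size and transitions. Our main result is a polynomial-time variant. For fixed $\kappa$, its error is at most $\varepsilon$ times a polynomial in $n$ alone, and at most $n\varepsilon$ times a polylogarithmic factor. It never produces negative probabilities.

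**Keywords:** Observable operator model, learning algorithm, error bound, robustness

## 1 Introduction

Observable operator models (Jaeger, 2000) describe stochastic processes by products of matrices, and include all hidden Markov models (HMMs). They can be estimated by linear algebra from the frequencies of short strings. The quality of the estimate depends on how strongly errors in these frequencies are amplified.

Zhao, Jaeger and Thon (2009) turned this observation into a design principle. They bounded the error of the estimated operators by a computable factor times the error of the counts, and minimized the factor in closed form. The result is the *constructive error controlling* (CEC) algorithm. Its guarantee is deterministic, so it covers sampling noise and corrupted data alike.

Error control is closely related to spectral learning (Thon and Jaeger, 2015), where later work bounds the error of the learnt *distribution*. Hsu, Kakade and Zhang (2012) did this for full-rank HMMs. Fanizza et al. (2023) did it for general finite-dimensional models, including quantum ones. These are the closest earlier results. Their bounds are linear in the string length, but require the error of the counts to lie below the $m$-th singular value of a probability matrix, which is at most $1/m$. Simply discarding small singular values can cause large errors (Kulesza et al., 2014).

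A second approach avoids singular values by fitting a Markov chain of high order, as justified by the results of Sharan et al. (2018) and Golowich et al. (2022). Their guarantees use an order that grows with $\log m$. Over $\ell$ symbols, this means counting $\ell^{\Omega(\log m)}$ different strings.

In this article we keep the counting matrices of CEC and its principle of minimizing an error bound, and we remove the dimension from the bound. We call the method *dimension-free error controlling* (DEC). Its first version, DEC-A, has the optimal worst-case error. Its second version, DEC-B, runs in polynomial time. To our knowledge, DEC-B is the first polynomial-time OOM learner whose error amplification is polynomial in the string length and independent of the dimension and the alphabet. Guarantees of this kind are the usual goal of high-dimensional robust estimation (Diakonikolas et al., 2016).

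Section 2 recalls CEC and fixes notation. Section 3 derives the new bound and both algorithms. Section 4 applies them to a corrupted training sequence, and Section 5 discusses limitations. The longer proofs are in the appendix.

## 2 The Constructive Error Controlling Algorithm

Let $O$ be an alphabet of $\ell\ge2$ symbols. Let $P(u)$ be the probability that a stationary process over $O$ begins with the string $u$. An $m$-dimensional OOM for $P$ consists of $m\times m$ matrices $\tau_a$ and a vector $w_0$ such that

$$P(u)=\mathbf 1^{\mathsf T}\tau_uw_0,\qquad \tau_{a_1\dots a_n}:=\tau_{a_n}\cdots\tau_{a_1}.$$

We write $|\cdot|_1$ for the sum of the absolute entries of a vector or matrix, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. For a function on strings we put $\|f\|_{[n]}=\sum_{v\in O^n}|f(v)|$. A distribution on $O^n$ is extended to shorter strings by summing over their continuations. The empty string is $\emptyset$.

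Fix $k\ge1$ and put $K=\ell^k$. The letters $x,y$ always denote strings in $O^k$. The data are a probability distribution $p$ on $O^{2k+1}$, usually the substring frequencies of a training sequence. They define the $K\times K$ counting matrices

$$V[y,x]=p(xy),\qquad W_a[y,x]=p(xay).$$

Let $V^*$ and $W_a^*$ be the same matrices formed from $P$. Put $E_V=V-V^*$, and let $E_W$ be the vertical stack of the matrices $W_a-W_a^*$.

The basic learning scheme assumes that $V^*$ has rank $m$. It selects $C\in\mathbb R^{m\times K}$ with unit column sums and $Q\in\mathbb R^{K\times m}$, and returns $\hat\tau_a=CW_aQ(CVQ)^{-1}$. For the stacked operators, in the basis determined by $C$, Zhao et al. (2009) prove

$$\frac{\|\tau-\hat\tau\|_F}{\|\tau\|_F}\le\kappa_2\,\bigl(\|E_V\|_2+\ell\|E_W\|_2\bigr),\qquad \kappa_2=\|C\|_F\,\|Q(CVQ)^{-1}\|_2. \tag{1}$$

CEC computes the pair $C,Q$ that minimizes $\kappa_2$.

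No choice makes $\kappa_2$ small. Put $N=Q(CVQ)^{-1}C$. The entries of $V$ are nonnegative and sum to one, so

$$m=\operatorname{tr}(VN)\le\max_{x,y}|N[x,y]|\le\|N\|_2\le\kappa_2 .$$

The same argument with the pseudo-inverse of $V^*$ gives $1/\sigma_m(V^*)\ge m$, where $\sigma_m$ is the $m$-th singular value. Thus a single error of size $1/m$ in $V$ already makes the right side of (1) at least one.

## 3 The Dimension-Free Error Controlling Algorithm

From now on our only assumption on the data is

$$\|p-P\|_{[2k+1]}\le\varepsilon\qquad\text{for a given }\varepsilon\in(0,1]. \tag{2}$$

It implies $|E_W|_1\le\varepsilon$ and $|E_V|_1\le\varepsilon$. We measure the modeling error on string probabilities, which do not depend on a choice of basis. The following constant takes the place of $\kappa_2$.

**Definition.** Let $\kappa\ge1$. A stationary process $P$ is *$\kappa$-extendable* (at length $k$) if the following hold for every $n\ge0$.

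**(A)** Every finite linear combination $f(v)=\sum_it_iP(u_iv)$ satisfies $\|f\|_{[n]}\le\kappa\|f\|_{[k]}$.

**(B)** There are vectors $c_u^*\in\mathbb R^K$, for $u\in O^n$, such that

$$P(uv)=\sum_xc_u^*(x)P(xv)\ \text{ for all }v,\qquad \max_x\sum_{u\in O^n}|c_u^*(x)|\le\kappa .$$

Condition (A) says that short futures reveal long ones. It is a form of the observability of Even-Dar et al. (2007) and the B-stability of Chen et al. (2023). Condition (B) says that short pasts represent long ones without overusing any single short past. Representations by bounded combinations of basis histories were used by Mahajan et al. (2023) for learning from conditional samples.

**Proposition 1**

*(a) An $m$-dimensional OOM process with $\operatorname{rank}V^*=m$ is $1/\sigma_m(V^*)$-extendable.*

*(b) Consider a stationary HMM with emission matrix $B[a,i]=\Pr(X_t=a\mid Z_t=i)$ and arbitrary transitions. If $B$ has a left inverse whose columns have $\ell_1$ norm at most $\kappa$, the process is $\kappa$-extendable at length $1$.*

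The proof is in Appendix A.1. By (a), our results cover every process to which CEC applies. For an example of (b), let each of $m$ states emit a symbol of its own with probability at least $3/4$, with $\ell=m$. Then $B=\frac34I+\frac14B'$ with $B'$ stochastic, and the Neumann series gives $\kappa=2$. Meanwhile $\sigma_m(V^*)$ can be arbitrarily small or zero.

**A new error bound and its minimizer.** We replace the matrix $Q$ by one vector $c_u\in\mathbb R^K$ for each history $u$. For a family of such vectors, call $\Lambda=\max_x\sum_u|c_u(x)|$ its *load*. For any matrix $E$ with $K$ columns, the triangle inequality gives

$$\sum_u|Ec_u|_1\le\Lambda\,|E|_1. \tag{3}$$

Given $c=(c_u)_{|u|\le n}$ with $c_\emptyset=\mathbf 1$, define $\hat P(u)=\mathbf 1^{\mathsf T}Vc_u$ for $u\in O^n$. Apart from its initial vector, the basic scheme is the special case $c_{ua}=NW_ac_u$. Let $\Lambda_j$ be the load of $(c_u)_{|u|=j}$, and put

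$$\rho_j=\sum_{|u|=j-1}\sum_{a\in O}|Vc_{ua}-W_ac_u|_1,\qquad \Phi(c)=\varepsilon+\sum_{j=1}^n(\rho_j+2\varepsilon\Lambda_j).$$

Minimizing $\Phi$ is a linear program that involves neither $m$ nor $\kappa$. We call its solution DEC-A.

**Theorem 2** *Let $P$ be $\kappa$-extendable and let (2) hold. Every such family $c$ satisfies $\|\hat P-P\|_{[n]}\le\kappa\,\Phi(c)$. For a minimizer of $\Phi$,*

$$\|\hat P-P\|_{[n]}\le5n\kappa^2\varepsilon. \tag{4}$$

*Proof:* We telescope over positions, as in Hsu et al. (2012). For $|u|=j$ and $|v|=n-j$, let

$$H_j(uv)=\sum_xc_u(x)P(xv).$$

Stationarity gives $H_0=P$, and (3) gives $\|H_n-\hat P\|_{[n]}\le\varepsilon\Lambda_n$.

For $|u|=j-1$, the difference $H_j(uav)-H_{j-1}(uav)$ equals

$$f(v)=\sum_xc_{ua}(x)P(xv)-\sum_xc_u(x)P(xav).$$

This is a linear combination as in (A), and its values on $O^k$ form the vector $V^*c_{ua}-W_a^*c_u$. Summing over $u,a$ and using (3) for $E_V$ and $E_W$, we get

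$$\|H_j-H_{j-1}\|_{[n]}\le\kappa(\rho_j+\varepsilon\Lambda_j+\varepsilon\Lambda_{j-1}).$$

Since $\Lambda_0=1$ and $\kappa\ge1$, these estimates add up to at most $\kappa\Phi(c)$.

The vectors in (B), with $c^*_\emptyset=\mathbf 1$, satisfy $V^*c^*_{ua}=W_a^*c_u^*$ and $\Lambda_j\le\kappa$. By (3) they have $\rho_j\le2\kappa\varepsilon$. Hence $\min\Phi\le(1+4n\kappa)\varepsilon$, which proves (4). □

The bound (4) is optimal among all estimators that use the counting matrices.

**Proposition 3** *There are absolute constants $c_0,\kappa_0>0$ with the following property. For all $\kappa\ge\kappa_0$, $n\ge9$ and $\varepsilon\in(0,1]$, there are two processes that are $\kappa$-extendable at length $1$, satisfy (2) for the same $p$, and differ by at least $c_0\min\{1,n\kappa^2\varepsilon\}$ in the norm $\|\cdot\|_{[n]}$.*

The proof is in Appendix A.2.

**An efficient variant.** The program for DEC-A has a variable for every history, so its size is exponential in $n$. Our main result removes this obstacle. Let $L=O(k\kappa^2\log(K/\varepsilon))$ be the integer specified in Appendix A.4.

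**Theorem 4** *Given $p,\kappa,\varepsilon,n$ and $\delta\in(0,1)$, the randomized algorithm DEC-B returns a probability distribution $\tilde P$ on $O^n$. The time to construct $\tilde P$, to evaluate any of its next-symbol probabilities, or to sample from it is polynomial in $n$, $K$, $1/\varepsilon$, $\log(1/\delta)$ and the input length. If $P$ is $\kappa$-extendable and (2) holds, then with probability at least $1-\delta$,*

$$\|\tilde P-P\|_{[n]}\le56\,\kappa\,n\,\varepsilon\,\bigl(4\min\{n,L\}\bigr)^{\log_2(3\kappa)}. \tag{5}$$

Taking $n$ in the minimum gives a bound free of $m$, $\ell$ and $k$. Taking $L$ shows that, for fixed $\kappa$, the bound is within a polylogarithmic factor of (4).

Liu and Moitra (2025), who work with conditional queries, keep coefficients bounded by refitting them with a convex program after each symbol. With counting matrices alone, our estimate for a refit loses a factor of order $\kappa$, and $n$ successive refits would give an exponential bound. DEC-B therefore doubles the length of the model at each refit, so that the loss is incurred only about $\log_2n$ times.

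We construct distributions $p_i$ on strings of length $2^i+2k$, starting from $p_0=p$. All of them agree with $p$ on $O^k$. Their $\ell_1$ errors will be bounded by

$$d_0=\varepsilon,\qquad d_{i+1}=6\kappa(d_i+\kappa\varepsilon). \tag{6}$$

Fix $i$ and abbreviate

$$h=2^i+k,\qquad d=d_i,\qquad \theta=\frac{d+\kappa\varepsilon}{\kappa+1}\ge\varepsilon .$$

*Fitting.* For $u\in O^h$, let $\nu_u=(p_i(uy))_y\in\mathbb R^K$. A *rule* $g$ maps probability vectors in $\mathbb R^K$ to vectors in $\mathbb R^K$. It defines

$$c_u=p_i(u)\,g\bigl(\nu_u/p_i(u)\bigr),$$

with $c_u=0$ if $p_i(u)=0$. Let $\Lambda$ be the load of this family, and let $\rho=\sum_u|Vc_u-\nu_u|_1$. Although these are exponentially long sums, they can be controlled by sampling from $p_i$.

**Proposition 5** *There is a procedure that samples from $p_i$ and returns a rule. Its number of samples, its running time and the time to evaluate the rule are polynomial in $K$, $1/\varepsilon$ and $\log(1/\delta')$, given access to the vectors $\nu_u$. If $\|p_i-P\|_{[h+k]}\le d$, then with probability at least $1-\delta'$,*

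$$\rho+\theta\Lambda\le d+\kappa\varepsilon+3\kappa\theta. \tag{7}$$

The proof is in Appendix A.3.

*Gluing.* Put $t_u=p_i(u)-\mathbf 1^{\mathsf T}Vc_u$. For $u\in O^h$ and $|v|\le h$, define

$$\mu(uv)=\sum_xc_u(x)\,p_i(xv)+t_u\ell^{-|v|}. \tag{8}$$

These values are the prefix sums of a signed measure on $O^{2h}$. The column sums of $V$ are $p(x)=p_i(x)$, so $\mu(u)=p_i(u)$. In particular $\mu$ has total mass one.

*Clipping.* We remove negative values from the root of the prefix tree downwards, in the manner of Denis et al. (2006). Write $r_+=\max\{r,0\}$. Let $p_{i+1}=p_i$ on strings of length at most $h$. For $h\le|z|<2h$, put

$$p_{i+1}(za)=p_{i+1}(z)\,\frac{\mu(za)_+}{\sum_{b\in O}\mu(zb)_+}, \tag{9}$$

with the value zero if $p_{i+1}(z)=0$.

**Proposition 6** *For every rule, $p_{i+1}$ is a probability distribution on $O^{2h}$. If $\|p_i-P\|_{[h+k]}\le d_i$ and (7) holds, then $\|p_{i+1}-P\|_{[2h]}\le d_{i+1}-\varepsilon$.*

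*Proof:* We claim that $0\le p_{i+1}(z)\le\mu(z)_+$ for $h\le|z|\le 2h$. This holds at length $h$. If it holds at $z$ and $p_{i+1}(z)>0$, the denominator in (9) is at least $\mu(z)\ge p_{i+1}(z)$. So (9) is well defined, preserves mass, and gives the claim for $za$.

The measures $p_{i+1}$, $\mu$ and $P$ all have mass one, and $P\ge0$. Summing over $z\in O^{2h}$, we find

$$\|p_{i+1}-P\|_{[2h]}=2\sum_z\bigl(p_{i+1}(z)-P(z)\bigr)_+\le2\sum_z\bigl(\mu(z)-P(z)\bigr)_+=\|\mu-P\|_{[2h]}.$$

It remains to estimate the last norm. For $u,v\in O^h$, write

$$\mu(uv)-P(uv)=t_u\ell^{-h}+\sum_xc_u(x)(p_i-P)(xv)+\Bigl[\sum_xc_u(x)P(xv)-P(uv)\Bigr].$$

The first term contributes at most $\rho$, because $t_u=\mathbf 1^{\mathsf T}(\nu_u-Vc_u)$. The second contributes at most $\Lambda d$, by (3). By (A) and (3), the third contributes at most

$$\kappa\sum_u\bigl|V^*c_u-(P(uy))_y\bigr|_1\le\kappa(\Lambda\varepsilon+\rho+d).$$

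By the choice of $\theta$, the total is $(\kappa+1)(\rho+\theta\Lambda)+\kappa d$. By (7), this is at most

$$(5\kappa+1)(d+\kappa\varepsilon)-\kappa^2\varepsilon\le d_{i+1}-\varepsilon.\qquad\square$$

*Chaining.* Doubling can stop at length $2L$, because the process forgets its remote past. For observable HMMs, exponential forgetting was proved by Golowich et al. (2022). We need the following version, which does not refer to hidden states.

**Proposition 7** *If $P$ is $\kappa$-extendable, then for all $j,r\ge0$,*

$$\sum_{u\in O^j}\sum_{w\in O^L}P(uw)\,\bigl\|P(\cdot\mid uw)-P(\cdot\mid w)\bigr\|_{[r]}\le\varepsilon .$$

The proof is in Appendix A.4.

Now let $q$ be a distribution on $O^{2L}$ with $\|q-P\|_{[2L]}\le D$. Its *chain* draws a first block of $L$ symbols from $q$. It draws each later block from $q(\cdot\mid w)$, where $w$ is the preceding block, and uniformly if $q(w)=0$. We have

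$$P(w)\,|P(v\mid w)-q(v\mid w)|\le|P(wv)-q(wv)|+|q(w)-P(w)|\,q(v\mid w),$$

and the right side sums over $w,v\in O^L$ to at most $2D$. Replace the true conditional laws of the blocks by those of the chain, one at a time, starting with the last. By Proposition 7, each replacement costs at most $2D+\varepsilon$. Hence

$$\|\mathrm{chain}(q)-P\|_{[n]}\le\lceil n/L\rceil(2D+\varepsilon). \tag{10}$$

---

**Algorithm 1: The efficient dimension-free error controlling algorithm (DEC-B)**

**Input:** the frequencies $p$; the bounds $\kappa,\varepsilon$; the length $n$; the failure probability $\delta$.

1. Put $p_0=p$. Let $I=\lceil\log_2n\rceil$ if $n\le L$, and $I=\lceil\log_2 2L\rceil$ otherwise.
2. For $i=0,\dots,I-1$:
   - a. compute and store a rule by Proposition 5, with $\delta'=\delta/I$;
   - b. define $p_{i+1}$ by (8) and (9).
3. If $n\le L$, let $\tilde P$ be the length-$n$ marginal of $p_I$. Otherwise let it be the length-$n$ marginal of the chain formed from the length-$2L$ marginal of $p_I$.

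**Output:** $\tilde P$, represented by $p$ and the stored rules.

---

*Proof of Theorem 4:* By Propositions 5 and 6, with probability at least $1-\delta$ every $p_i$ has error at most $d_i$. From (6),

$$d_{i+1}+\tfrac65\kappa\varepsilon\le6\kappa\bigl(d_i+\tfrac65\kappa\varepsilon\bigr),$$

so $d_i\le3\kappa\varepsilon(6\kappa)^i$. Put $\gamma=\log_2(3\kappa)$, so that $6\kappa=2^{1+\gamma}$. If $n\le L$, the error is at most $3\kappa\varepsilon(2n)^{1+\gamma}$. If $n>L$, apply (10) with $D=3\kappa\varepsilon(4L)^{1+\gamma}$. The error is then at most

$$\frac{2n}{L}\cdot7\kappa\varepsilon(4L)^{1+\gamma}=56\kappa n\varepsilon(4L)^\gamma .$$

This proves (5).

For the running time, associate a *table* with each $w\in O^{2^i}$. It lists $p_i(xz)$ for all $x\in O^k$ and all strings $z$ of two kinds:

- a proper prefix of $w$ followed by one arbitrary symbol;
- the whole of $w$ followed by at most $k$ arbitrary symbols.

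A table has polynomial size. We claim that the level-$(i+1)$ table of $w_1w_2$ can be computed from the level-$i$ tables of its two halves.

Entries with $|z|\le2^i$ are copied from the table of $w_1$. Every other entry concerns a string beginning with $u=xw_1$. The vector $\nu_u$ is in the table of $w_1$, so $K$ evaluations of the rule give all the required $c_u$. Formulas (8) and (9) then use only entries from the table of $w_2$.

A level-$i$ table therefore costs $2^i-1$ such merges, each of polynomial cost. Every prefix probability of $p_i$ is given by $p$ or occurs in the table of a suitably padded string. So we can evaluate $p_i$, and sample from it symbol by symbol, in polynomial time. This supplies the access required by Proposition 5. Note that $2^I\le4n$.

Finally, bit lengths can be kept polynomial. Round each new conditional distribution in (9) to a dyadic one, keeping its zeros, with $\ell_1$ error at most $\varepsilon/h$. This changes $p_{i+1}$ by at most $\varepsilon$, for which Proposition 6 leaves room. □

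## 4 Statistical Results

Theorems 2 and 4 place no restriction on the origin of the error in $p$. We now apply them to a single training sequence that has been tampered with. The comparison is between proved bounds; we report no experiments.

Let $Y_t$ be the window of $2k+1$ symbols starting at time $t$, and put

$$\Theta=1+2\sum_{j\ge1}\Bigl|\Pr(Y_1=Y_{1+j})-\sum_{z\in O^{2k+1}}P(z)^2\Bigr|.$$

For an HMM with mixing time $t_{\rm mix}$ we have $\Theta=O(k+t_{\rm mix})$.

**Corollary 8** *Draw a sequence of length $T\ge4k$ from a $\kappa$-extendable process. Let an adversary inspect it and replace at most $\eta T$ symbols. With probability at least $1-\delta$, the resulting window frequencies are within*

$$\varepsilon=4(2k+1)\eta+K\sqrt{\frac{2\ell\,\Theta}{\delta T}}$$

*of $P$ in the norm $\|\cdot\|_{[2k+1]}$. If $\varepsilon\le1$, then (4) holds with probability at least $1-\delta$, and (5) with probability at least $1-2\delta$.*

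*Proof:* There are $T-2k\ge T/2$ windows. Before the replacements, the variances of the $\ell K^2$ frequencies sum to at most $2\Theta/T$. The Cauchy–Schwarz and Markov inequalities give the second term. A replacement alters at most $2k+1$ windows, and each altered window moves $p$ by at most $4/T$ in $\ell_1$. This gives the first term. □

**Noisily observed Markov chains.** For the HMMs described after Proposition 1 we have $k=1$, $\ell=m$ and $\kappa=2$. At constant confidence, DEC-B has error

$$O\Bigl(n\,\min\{n,\log(m/\varepsilon)\}^{2.6}\,\bigl(\eta+\sqrt{m^3\Theta/T}\bigr)\Bigr).$$

Fix the string length and the target accuracy. Then DEC-B tolerates a constant fraction of corrupted symbols, however many states there are, whereas (1) can become uninformative at a fraction of order $1/m$.

For bounded mixing time, $O(m^3)$ symbols suffice. The total variation theorem of Hsu et al. (2012) assumes full-rank transitions and clean data. Its sample bound contains the term $m/(\sigma_m(B)^2\sigma_m(V^*)^4)$, which is at least $m^5$.

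## 5 Conclusions and Discussion

From the counting matrices used by CEC we have obtained two guarantees:

- DEC-A minimizes a dimension-free error bound and attains the optimal worst-case order $n\kappa^2\varepsilon$.
- DEC-B keeps the independence of dimension, runs in polynomial time, and always returns a probability distribution.

These gains have a price. We measure the error of the counts in the $\ell_1$ norm, which is at least the spectral norm used in (1). The output of DEC-B is a nonlinear predictor rather than an $m$-dimensional OOM, and it is found by linear programming and sampling rather than in closed form.

Three questions remain open.

- Can (4) be attained in polynomial time? The bound (5) is quasi-polynomial in $\kappa$. When $\kappa$ is comparable to $1/\sigma_m(V^*)$ and $\varepsilon$ is very small, the earlier polynomial-time bounds can still be better than (5).
- Can a linear model of polynomial dimension with a guarantee like (5) be found efficiently?
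- Can condition (B) be dropped if the learner may use longer substrings of the training sequence?

## A Proofs

### A.1 Proof of Proposition 1

(a) Let $F$ have rows $\mathbf 1^{\mathsf T}\tau_y$ and let $G$ have columns $\tau_xw_0$. Then $V^*=FG$, so $F$ is injective and $G$ is surjective. Let $N$ be the pseudo-inverse of $V^*$. From $V^*NV^*=V^*$ we get $GNF=I_m$, and therefore

$$P(uv)=\sum_{x,y}P(xv)\,N[x,y]\,P(uy).$$

Every entry of $N$ has absolute value at most $\kappa=1/\sigma_m(V^*)$.

A linear combination $f$ as in (A) satisfies $f(v)=\sum_{x,y}P(xv)N[x,y]f(y)$. Since $\sum_x\sum_{v\in O^n}P(xv)=1$, condition (A) follows. For (B), take $c_u^*(x)=\sum_yN[x,y]P(uy)$ and use $\sum_{u\in O^n}\sum_yP(uy)=1$.

(b) Let $B^-$ be the left inverse. By the Markov property, a linear combination as in (A) has the form

$$f(v)=\sum_is_i\Pr(X_1\dots X_{|v|}=v\mid Z_1=i)$$

for some vector $s$. Hence $\|f\|_{[n]}\le|s|_1\le\kappa|Bs|_1=\kappa\|f\|_{[1]}$.

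For (B) with $n=0$, take $c_\emptyset^*=\mathbf 1$. For $n\ge1$, let $r_v(i)$ be the probability that $Z_n=i$ and that $v$ is emitted from time $n+1$ on. By stationarity it does not depend on $n$. We have $P(xv)=(Br_v)(x)$ and

$$P(uv)=\sum_i\Pr(X_1\dots X_n=u\mid Z_n=i)\,r_v(i),$$

where the sum runs over states of positive probability. So we may take

$$c_u^*(x)=\sum_i\Pr(X_1\dots X_n=u\mid Z_n=i)\,B^-[i,x].$$

Then $\sum_u|c_u^*(x)|\le\sum_i|B^-[i,x]|\le\kappa$. □

### A.2 Proof of Proposition 3

Use the thirteen symbols $1_\pm,2_\pm,3,4_\pm,5_\pm,6_\pm,7_\pm$. Fix $\omega\in(0,1]$ and $\xi\in[0,1]$. Let $P_\xi$ be the stationary process that concatenates independent words of three equally likely types:

$$1_b\,2_s\,3\,4_{s'}\,5_{b'},\qquad 1_b\,2_s\,6_b,\qquad 7_b\,4_s\,5_b .$$

Here $b$ is a fair sign, and $b'$ is $b$ flipped with probability $\xi$. The signs $s$ and $s'$ are $b$ and $b'$, respectively, flipped with probability $(1-\omega)/2$. All flips are independent.

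The process has an OOM of dimension nine. It uses one hidden state between words, and one for each value of the sign after $1$, after $2$, before $4$ and before $5$.

For $k=1$, the matrix $V^*$ does not depend on $\xi$. It commutes with the reversal of all signs, so it splits orthogonally into an even and an odd block.

The even block does not depend on $\omega$. It has rank five, corresponding to the successions

$$1\to2,\qquad 2\to\{3,6\},\qquad \{3,7\}\to4,\qquad 4\to5,\qquad \{5,6\}\to\{1,7\}.$$

The odd block has exactly four nonzero entries, for $1\to2$, $2\to6$, $7\to4$ and $4\to5$. They lie in distinct rows and columns, and each is a constant multiple of $\omega$.

Thus $V^*$ has rank nine, and $\sigma_9(V^*)\ge\omega/\kappa_0$ for an absolute constant $\kappa_0$. Take $\omega=\kappa_0/\kappa$. By Proposition 1(a), every $P_\xi$ is $\kappa$-extendable.

The only triples whose probabilities depend on $\xi$ are

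$$P_\xi(2_s\,3\,4_{s'})=\frac{1+ss'\omega^2(1-2\xi)}{44}.$$

Hence $\|P_\xi-P_0\|_{[3]}\le\omega^2\xi$. Choose $\xi=\min\{1,\varepsilon/\omega^2\}$, and let $p$ be the distribution of triples under $P_0$. Both processes then satisfy (2).

A word of the first type with $b'\ne b$ never occurs under $P_0$. The first $n$ symbols contain at least $\lfloor(n-4)/5\rfloor$ complete words. So under $P_\xi$ they contain such a word with probability at least

$$1-(1-\xi/3)^{\lfloor(n-4)/5\rfloor}.$$

For $n\ge9$ this is at least an absolute constant times $\min\{1,n\xi\}$, which proves the claim. □

### A.3 Proof of Proposition 5

We put a price on each coordinate $x$ and adjust the prices multiplicatively, as in algorithms for fractional packing (Plotkin et al., 1995).

For probability vectors $\lambda,\nu\in\mathbb R^K$, let $g_\lambda(\nu)$ minimize

$$|Vc-\nu|_1+\theta\sum_x\bigl(\lambda(x)+1/K\bigr)|c(x)| \tag{11}$$

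over $c\in\mathbb R^K$. This is a linear program of size polynomial in $K$. We fix a deterministic solver, so that $g_\lambda$ is a function. Comparison with $c=0$ shows that every entry of $g_\lambda(\nu)$ has absolute value at most $K/\theta\le J$, where $J=K/\varepsilon$.

Let $c_u^\lambda$ be the family defined by the rule $g_\lambda$. Let $\rho_\lambda$ be its value of $\rho$, and put $b_\lambda(x)=\sum_u|c_u^\lambda(x)|$. By homogeneity, $c_u^\lambda$ minimizes (11) with $\nu_u$ in place of $\nu$.

The vectors $c_u^*$ from (B) have load at most $\kappa$ and satisfy $V^*c_u^*=(P(uy))_y$. By (3),

$$\sum_u|Vc_u^*-\nu_u|_1\le\kappa\varepsilon+d.$$

Compare $c_u^\lambda$ with $c_u^*$ in (11) and sum over $u$. This gives, for every $\lambda$,

$$\rho_\lambda+\theta\langle\lambda,b_\lambda\rangle\le d+\kappa\varepsilon+2\kappa\theta. \tag{12}$$

We use the following guarantee for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For any sequence $\hat b_1,\dots,\hat b_R\in[0,J]^K$, the method chooses probability vectors $\lambda_t$, each depending only on $\hat b_1,\dots,\hat b_{t-1}$, such that

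$$\max_x\frac1R\sum_t\hat b_t(x)\le\frac1R\sum_t\langle\lambda_t,\hat b_t\rangle+J\sqrt{\frac{\ln K}{2R}}.$$

Take $R=\lceil2J^2\ln K\rceil$, so that the last term is at most $1/2$.

The number $b_\lambda(x)$ is the expectation of $|g_\lambda(\nu_u/p_i(u))(x)|$ for $u$ drawn from $p_i$. In round $t$, let $\hat b_t$ be the empirical estimate of $b_{\lambda_t}$ from $O(J^2\log(KR/\delta'))$ fresh samples. By Hoeffding's inequality, with probability at least $1-\delta'$ all coordinates in all rounds are accurate to $1/4$.

Return the average rule $g=\frac1R\sum_tg_{\lambda_t}$. On this event, convexity gives

$$\rho\le\frac1R\sum_t\rho_{\lambda_t},\qquad \Lambda\le\max_x\frac1R\sum_tb_{\lambda_t}(x)\le\frac1R\sum_t\langle\lambda_t,b_{\lambda_t}\rangle+1.$$

Averaging (12) and using $\kappa\ge1$ yields (7). Evaluating $g$ requires $R$ linear programs. □

### A.4 Proof of Proposition 7

Put

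$$b=144,\qquad \zeta=\frac1{36},\qquad t_0=\Bigl\lceil\frac{4b^2\kappa^2}{\zeta^2}\Bigr\rceil,\qquad S=\Bigl\lceil\log_4\frac{2K}{\varepsilon^3}\Bigr\rceil,\qquad L=kt_0S.$$

We show that the square root of the prediction error contracts. Square-root potentials serve the same purpose in Benoist et al. (2019) and Golowich et al. (2022).

*A martingale.* Fix $u\in O^j$ with $P(u)>0$. Stationarity gives $P(uv)\le P(v)$. So the law $P(\cdot\mid u)$ of the infinite future has a bounded density $\Psi$ with respect to $P$. Let $\mathbb E_t$ denote expectation under $P$ given the first $kt$ symbols, and put

$$\Psi_t=\mathbb E_t\Psi,\qquad R_t=\mathbb E_t|\Psi-\Psi_t|.$$

If the first $kt$ symbols are $w$, then $\Psi_t=P(uw)/(P(u)P(w))$. Apply (A) to

$$v\mapsto P(uwv)/P(u)-\Psi_tP(wv),$$

divide by $P(w)$, and let the length of $v$ tend to infinity. This gives

$$R_t\le\kappa\,\mathbb E_t|\Psi_{t+1}-\Psi_t|. \tag{13}$$

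The triangle inequality and Jensen's inequality also give

$$\mathbb E_tR_s\le2R_t\qquad(s\ge t). \tag{14}$$

*Contraction.* We claim that

$$\mathbb E_t\sqrt{R_{t+t_0}}\le\tfrac12\sqrt{R_t}. \tag{15}$$

Condition on the first $kt$ symbols. By (14) we may assume $R_t>0$. Put

$$M_s=\frac{\Psi_{t+s}-\Psi_t}{R_t},\qquad r_s=\frac{R_{t+s}}{R_t}.$$

Then $M_s$ is a martingale with $M_0=0$ and $\mathbb E|M_s|\le1$. Moreover $\mathbb Er_s\le2$.

For $a>0$, let $\phi_a(z)=z^2$ if $|z|\le a$, and $\phi_a(z)=2a|z|-a^2$ otherwise. This function is convex. For $|z|\le b$, the second derivative of $\phi_{2b}$ equals $2$ on $(z-b,z+b)$. Hence, for all real $e$,

$$\phi_{2b}(z+e)-\phi_{2b}(z)-\phi_{2b}'(z)\,e\ge\phi_b(|e|).$$

The conditional expected increment of $\phi_{2b}(M_s)$ is always nonnegative. On the event $A_s=\{|M_s|\le b,\ r_s\ge\zeta\}$, it is at least $\phi_b(\zeta/\kappa)=\zeta^2/\kappa^2$, by the last inequality, Jensen's inequality and (13).

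Since $\mathbb E\phi_{2b}(M_{t_0})\le4b$, some $s<t_0$ satisfies

$$\Pr(A_s)\le\frac{4b\kappa^2}{\zeta^2t_0}\le\frac1b .$$

Markov's inequality gives $\Pr(|M_s|>b)\le1/b$, so $\Pr(r_s\ge\zeta)\le2/b$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sqrt{r_s}\le\sqrt\zeta+\sqrt{2\cdot2/b}=\tfrac13 .$$

Now (14) and Jensen's inequality give $\mathbb E\sqrt{r_{t_0}}\le\sqrt2/3<1/2$. This proves (15).

*Removing the square root.* Write $R=R_{St_0}$, and from now on average also over $u$ with weights $P(u)$. Since $R_0\le2$, iterating (15) gives $\mathbb E\sqrt R\le\sqrt2\cdot2^{-S}$.

Consider the matrix with entries $P(uv)/\sqrt{P(u)P(v)}$, indexed by strings of positive probability and of two fixed lengths. Its rank is at most $K$ by (B). Its spectral norm is at most one by the Cauchy–Schwarz inequality. So its squared entries sum to at most $K$. Letting the length of $v$ tend to infinity gives $\mathbb E\Psi^2\le K$, and hence $\mathbb ER^2\le K$.

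Hölder's inequality now yields

$$\mathbb ER\le\bigl(\mathbb E\sqrt R\bigr)^{2/3}\bigl(\mathbb ER^2\bigr)^{1/3}\le\bigl(2K\,4^{-S}\bigr)^{1/3}\le\varepsilon .$$

The sum in the proposition is $\mathbb E|\Psi'-\Psi_{St_0}|$, where $\Psi'$ is the conditional expectation of $\Psi$ given the first $L+r$ symbols. By Jensen's inequality it is at most $\mathbb ER$. □
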